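# When Are Almost All Local Minima of a Deep Network Global?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can have suboptimal local minima however wide they are. Nguyen and Hein argued that almost all local minima are nevertheless global if one layer has as many units as there are training points and is followed by a pyramid. They conjectured that fewer units suffice. We take "almost all" literally, as a statement about Hausdorff measure on the set of local minima, and determine when it holds.

Consider a fully connected network with input dimension $d$, hidden widths $n_1,\dots,n_{L-1}$, one output and a standard analytic activation. For almost every set of $N$ samples that the network can fit, almost all local minima are global as soon as $N<dn_1+n_2+\dots+n_{L-1}+2$. No pyramid, rank or non-degeneracy condition is needed. For sigmoid and tanh networks with at least three units per hidden layer, we find the exact threshold $(d+1)n_1+2(n_2+\dots+n_{L-1})+2$. Above it, there is a positive measure set of data on which almost all local minima are suboptimal.

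## 1 Introduction

Deep networks are trained by local search on a non-convex objective, and the search routinely ends near zero training error. This is hard to explain, since even one neuron can have exponentially many local minima (Auer et al., 1996). For deep linear networks all local minima are global (Kawaguchi, 2016), and one would like to know how much of this survives a nonlinearity.

Building on Gori and Tesi (1992), Nguyen and Hein (2017) studied networks with a hidden layer of at least $N-1$ units, where $N$ is the number of samples. They proved that critical points satisfying a rank condition and a non-degeneracy condition are global minima, and concluded that almost all local minima are global. They conjectured that this conclusion extends to the narrower layers used in practice, such as 10,000 units for 50,000 samples.

Later work showed that "almost" cannot be dropped (Petzka and Sminchisescu, 2021; Ding et al., 2022). A layer of width $N$ does exclude bad valleys or basins under various hypotheses (Venturi et al., 2019; Nguyen, 2019; Li et al., 2022). With far fewer units, there are positive results for piecewise linear activations, which concern typical activation patterns (Soudry and Carmon, 2016; Karhadkar et al., 2023). For smooth activations, Cooper (2018, 2020) computed the dimension of the global minima and of certain families of critical points. Şimşek et al. (2021) counted the critical subspaces created by symmetry. We know of no result that compares the whole set of suboptimal local minima of a deep smooth network with the set of global minima.

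In this paper we make that comparison for networks with one output. The deciding quantity turns out to be the number of first-layer weights plus the number of units. About $2N/d$ units in the first layer make almost all local minima global, whatever the other layers look like. For sigmoid and tanh we determine the threshold exactly. In deep networks it can lie far below the number of parameters. In this sense the conjecture of Nguyen and Hein holds when the wide layer comes first, and can fail when it comes second.

## 2 Feedforward Networks and Tangent Functions

The training data are $X=(x_1,\dots,x_N)\in(\mathbb R^d)^N$ and $y\in\mathbb R^N$. "Almost every data set" refers to Lebesgue measure on $\mathbb R^D$, where $D=N(d+1)$. We write $[a]=\{1,\dots,a\}$, and $x^{(a)}$ for the coordinates of $x$.

The network has $L\ge2$ layers of widths $n_1,\dots,n_L$, with $n_0=d$ and $n_L=1$. Its parameters are $\theta=(W_k,b_k)_{k=1}^L\in\mathbb R^P$, and
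$$f_0(x)=x,\qquad g_k=W_k^Tf_{k-1}+b_k,\qquad f_k=\sigma(g_k).$$
The output layer is affine, so the network function is $h_\theta=g_L$. The objective and the residuals are
$$\Phi(\theta)=\sum_{i=1}^N l\big(h_\theta(x_i)-y_i\big),\qquad r_i=l'\big(h_\theta(x_i)-y_i\big).$$

Let $T_\theta$ be the span of the $P$ partial derivatives of $h_\theta$ with respect to $\theta$, viewed as functions of $x$. Put $\delta_{kj}=\partial h_\theta/\partial(b_k)_j$. For a space $V$ of functions, we write $r\perp V$ if $\sum_ir_iv(x_i)=0$ for all $v\in V$.

**Lemma 2.1.** *Let $\sigma,l\in C^1(\mathbb R)$.*

1. *We have $\delta_L=1$ and $\delta_{kj}=\sigma'(g_{kj})\sum_p(W_{k+1})_{jp}\delta_{k+1,p}$.*
2. *$T_\theta$ is spanned by the functions $\delta_{kj}$ and $\delta_{kj}f_{k-1,q}$. The point $\theta$ is critical if and only if $r\perp T_\theta$.*
3. *If $h_\theta$ is nonconstant, then every layer $k$ has a unit $j$ with $\delta_{kj}\not\equiv0$.*

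*Proof.* The first two parts are the chain rule. The third follows from $\nabla_xh_\theta=\sum_j\delta_{kj}\nabla_xg_{kj}$. ∎

## 3 Main Result

We first recall the theorem that motivates our question, and then state the main result. Its proof occupies Section 4.

### 3.1 Previous Work

The following theorem allows several outputs and applies $\sigma$ in the output layer as well.

**Theorem 3.1** (Nguyen and Hein, 2017, special case of Theorem 3.8). *Let the inputs be distinct, let $\sigma$ be sigmoid, tanh or softplus, and use the squared loss. Suppose that $n_k\ge N-1$ for a hidden layer $k$. Then a critical point is a global minimum if*

1. *$W_{k+2},\dots,W_L$ have full column rank, and*
2. *the Hessian block of some set of layers above $k$, including layer $k+1$, is nonsingular.*

Passing from this theorem to "almost all local minima" meets a difficulty. The local minima themselves form a null set, so a condition that is typical in $\mathbb R^P$ need not be typical among them. Indeed, for $n_k\ge N$ no local minimum satisfies condition 2. The features of layer $k$ and the constant are then linearly dependent on the data. Hence $\Phi$ is constant along a line in $(W_{k+1},b_{k+1})$, and the positive semidefinite Hessian block is singular. We therefore measure the exceptions inside the set of local minima.

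Our method has a precedent in Sontag (1996). He used dimension counting over generic data to show that one-hidden-layer tanh networks have finitely many critical functions when the samples sufficiently outnumber the parameters.

### 3.2 First Main Result and Discussion

**Assumptions 3.2.**

1. $\sigma$ and $l$ are real analytic on $\mathbb R$ and definable in a common o-minimal expansion of the real field.
2. For some constant $\sigma_0$, the tail $\tau(t)=\sigma(-t)-\sigma_0$ is nonzero for large $t$, and
$$\lim_{t\to\infty}\frac{\tau(\lambda t+b)}{\tau(\lambda't+b')}=0\qquad\text{for all }\lambda>\lambda'>0,\ b,b'\in\mathbb R .$$
3. $l(0)=0$ and $a\,l'(a)>0$ for $a\ne0$.

By the third condition, the loss is positive exactly when $r\neq0$.

**Lemma 3.3.** *The activations sigmoid, tanh, softplus, SiLU, erf and GELU satisfy Assumptions 3.2, as do the squared, pseudo-Huber and Cauchy losses.*

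*Proof.* All are analytic and definable in the Pfaffian closure of the real field, which is o-minimal (Speissegger, 1999). Each tail is asymptotic to $Ct^ae^{-\kappa t}$ or $Ct^ae^{-\kappa t^2}$ with $C\ne0$ and $\kappa>0$. The third condition is immediate. ∎

Under these assumptions, the sets of global minima and of suboptimal local minima are finite unions of manifolds. Each therefore has a dimension.

**Definition 3.4.** *Almost all local minima are global* if the suboptimal local minima have smaller dimension than the global minima.

Equivalently, the suboptimal ones are a null set for the top-dimensional Hausdorff measure on the set of all local minima. We use "almost all local minima are suboptimal" in the corresponding sense.

Let $M_0$ be the set of parameters with zero loss, and let $M_+$ be the set of local minima with positive loss. The empty set has infinite codimension. Put
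$$N_0=dn_1+n_2+\dots+n_{L-1}+2 .$$

**Theorem 3.5.** *Let Assumptions 3.2 hold. For every architecture and almost every data set, $M_0$ is empty or a manifold of codimension $N$, and*
$$\operatorname{codim}M_+\ \ge\ \min\{N+1,\ N_0\}.$$
*In particular, if $N<N_0$, then for almost every data set that the network can fit, almost all local minima are global.*

Known interpolation theorems remove the proviso about fitting.

**Corollary 3.6.** *Let Assumptions 3.2 hold. Almost all local minima are global, for almost every data set, if*

1. *$d\lfloor n_1/2\rfloor\ge N$, or*
2. *$\sigma$ is sigmoid, tanh or softplus, and $n_k\ge N-1$ for some hidden layer $k$.*

*The other widths are arbitrary in both cases.*

*Proof.* In both cases $N<N_0$. Madden and Thrampoulidis (2024) prove that one hidden layer with a non-polynomial analytic activation, an even number $n$ of units and $dn\ge2N$ fits every $y$ for almost every $X$. In the second case, Nguyen and Hein (2017, Lemma 4.3) give, for distinct inputs, parameters for which the features of layer $k$ and the constant span $\mathbb R^N$.

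So in both cases an affine readout of some hidden layer fits arbitrary targets. If further hidden layers follow, pass the readout through one unit in each. This applies a nonconstant continuous function, whose range contains all labels once the output layer is chosen suitably. Take preimages of the labels as targets. ∎

The second case gives the conclusion of Nguyen and Hein for one output, without a pyramid. The first case proves their conjecture for a wide first layer. For $N=50{,}000$ and $d=3072$, it requires only 34 units.

The theorem does not extend to critical points. Take tanh and the squared loss, set $W_L=0$, and let $b_L$ be the mean label. The point is critical as soon as $\sum_ir_if_{L-1,j}(x_i)=0$ for each $j$. Each sum is odd in the incoming parameters of unit $j$, so its zero set has codimension at most one. These critical points thus have codimension at most $2n_{L-1}+1$, however wide the other layers are.

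## 4 Proof of Main Result

We exchange the roles of parameters and data. For fixed $\theta$, we ask how many conditions the data must satisfy for $\theta$ to be a local minimum with positive loss. Lemma 4.1 shows that each independent tangent function gives one condition, up to a total of $N+1$.

This leaves the networks with few tangent functions. For these we use that nearby parameters computing the same function are again local minima, an observation familiar from linear networks (Laurent and von Brecht, 2018). Either those parameters supply infinitely many tangent functions, or they form a set of codimension at least $N_0$.

We use the following facts about definable sets (van den Dries, 1998).

- **(D1)** A definable set is a finite union of definable connected $C^1$ submanifolds. Its dimension is the largest of their dimensions and equals its Hausdorff dimension. In particular, a definable set of dimension zero is finite.
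- **(D2)** Let $A\subset\mathbb R^a\times\mathbb R^b$ be definable, with fibers $A_z$ for $z\in\mathbb R^a$. The set $Z_e=\{z:\dim A_z=e\}$ is definable, and the part of $A$ above it has dimension $\dim Z_e+e$. Hence $\dim A_z\le\dim A-a$ for almost every $z$, and finite-to-one definable maps preserve dimension.
- **(D3)** The germs at $+\infty$ of definable functions form a field, and each germ has a limit in $[-\infty,\infty]$.

We also use that the zero set of a nonzero analytic function is null. It follows that $\sigma$ and $l'$ are finite-to-one. For fixed $\theta$, a lower bound on codimension in the variables $(X,r)$ therefore also holds in the variables $(X,y)$.

Call a finite-dimensional space $V$ of definable analytic functions on $\mathbb R^d$ *admissible* if it contains $1$ and $\delta,\delta x^{(1)},\dots,\delta x^{(d)}$ for some $\delta\not\equiv0$. By Lemma 2.1, $T_\theta$ is admissible whenever $h_\theta$ is nonconstant.

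**Lemma 4.1.** *Let $V$ be admissible of dimension $R$. The pairs $(X,r)$ with distinct inputs, $r\ne0$ and $r\perp V$ have codimension at least $\min\{N+1,R\}$.*

*Proof.* Let $\nu(x)\in V^*$ be evaluation at $x$. Call a tuple of distinct points a *circuit* if their images under $\nu$ are minimally linearly dependent.

*Step 1. For $s<R$, the circuits of length $s$ have codimension at least two in $\mathbb R^{sd}$.* This is a variant of the classical trisecant lemma.

Since $1\in V$, there are no circuits of length one, and a circuit of length two has $\nu(x_1)=\nu(x_2)$. Then $\delta(x_1)=\delta(x_2)$ and $\delta(x_1)x_1=\delta(x_2)x_2$. So $\delta$ vanishes at both points, which gives codimension at least two.

Let $s\ge3$. Given $x_1,\dots,x_{s-1}$, some nonzero $v\in V$ vanishes at these points, and $x_s$ must be a zero of $v$. Thus $x_s$ ranges over a set of dimension at most $d-1$. If the claim fails, the circuits contain a definable $C^1$ hypersurface $H$. By (D2), its projection to $(x_1,\dots,x_{s-1})$ has full dimension.

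On $H$ there is a relation $\sum_ic_i\nu(x_i)=0$ with $c_s=1$, whose coefficients are nonzero and $C^1$. Differentiate it along $H$. If $v\in V$ vanishes at all $s$ points, we find that $(c_i\nabla v(x_i))_{i\le s}$ is normal to $H$. The normal space is a line. Hence, at each point of $H$, the functionals $v\mapsto v(x_i)$ and $v\mapsto\nabla v(x_i)$ have total rank at most $(s-1)+1=s$.

On the other hand, consider any space of analytic functions of dimension at least two. Two independent members have a nonconstant ratio, so the value and gradient at a suitable point impose at least two conditions. On a space of dimension one they impose one condition. Choosing points successively, we obtain $x_1,\dots,x_{s-1}$ at which the rank is at least $\min\{R,2(s-1)\}\ge s+1$. By analyticity this holds for almost every such tuple, a contradiction.

*Step 2.* Cover the pairs $(X,r)$ by finitely many pieces, according to an index set $B$ for which $(\nu(x_i))_{i\in B}$ is a basis of the span of all the $\nu(x_i)$. Put $\rho=|B|$. Since $r\ne0$, we have $\rho<N$. For fixed $X$, the vector $r$ lies in a subspace of codimension $\rho$. This settles the case $\rho=R$.

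Let $\rho<R$. Given the points indexed by $B$, each remaining point lies in the zero set of a nonzero member of $V$. The codimension is therefore at least $\rho+(N-\rho)=N$, which suffices if $R\le N$.

If $R>N$, fix $i_0\notin B$. The points indexed by $B\cup\{i_0\}$ contain a circuit of length at most $N<R$. By Step 1 they lie in a set of codimension at least two. The total is then at least $\rho+2+(N-\rho-1)=N+1$. ∎

The next lemma is the only place where the tail condition is used. Let $Q(V)$ be the set of analytic functions $\varphi$ with $\varphi v'=v$ for some $v,v'\in V$, $v'\ne0$. This set is closed under adding constants.

**Lemma 4.2.** *Let $V$ be a space of definable analytic functions on $\mathbb R^d$ of finite dimension $R$.*

1. *Only finitely many $w\in\mathbb R^d$ satisfy $\sigma(w^Tx+b)\in Q(V)$ for some $b$.*
2. *If $F:\mathbb R^d\to\mathbb R^n$ is analytic and nonconstant, then the pairs $(w,b)$ with $\sigma(w^TF+b)\in Q(V)$ form a null set.*

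*Proof.* 1. Fix a unit vector $e$. Consider finitely many such pairs $(w_j,b_j)$ for which the numbers $\lambda_j=w_j^Te$ are positive and distinct. Choose $x_0$ at which none of their denominators vanishes, and restrict all functions to the ray $x_0-te$.

Say that two nonzero germs at $t=\infty$ have the same order if their ratio has a finite nonzero limit. By (D3), germs of distinct orders are linearly independent. So members of $V$ have at most $R$ orders, and their quotients have at most $R^2$. The germs $\tau(\lambda_jt-w_j^Tx_0-b_j)$ are such quotients, and their orders are distinct by the tail condition. Thus $w^Te$ takes at most $R^2$ positive values. Apply this to the coordinate vectors and their negatives.

2. Let $v_1,\dots,v_R$ be a basis of $V$. Then $\varphi\in Q(V)$ if and only if the $2R$ functions $v_j,\varphi v_j$ are linearly dependent. Equivalently, all their evaluation determinants at $2R$ points vanish. These determinants are analytic in $(w,b)$, so the set in question is null or is all of $\mathbb R^{n+1}$.

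Suppose the latter. Choose a nonconstant $u=w^TF+b$ that is positive on some open set. For large $\lambda$ we have $\tau(\lambda u)\,q_\lambda=\kappa_\lambda p_\lambda$, where $\kappa_\lambda\neq0$ and $p_\lambda,q_\lambda$ are unit vectors in $V$. Along a sequence $\lambda\to\infty$, they converge to nonzero $p,q\in V$. Pick $x,x'$ with $u(x)>u(x')>0$ at which $p$ and $q$ do not vanish. Then
$$\frac{\tau(\lambda u(x))}{\tau(\lambda u(x'))}\longrightarrow\frac{p(x)q(x')}{q(x)p(x')}\ne0,$$
contradicting the tail condition. ∎

For $\theta$ with nonconstant $h_\theta$, define
$$\mathcal F_\epsilon(\theta)=\{\theta':\|\theta'-\theta\|<\epsilon,\ h_{\theta'}=h_\theta\},\qquad V_\epsilon(\theta)=\sum_{\theta'\in\mathcal F_\epsilon(\theta)}T_{\theta'} .$$
If $\theta$ is a local minimum and $\epsilon$ is small, then all points of $\mathcal F_\epsilon(\theta)$ are local minima with the same residual. Hence
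$$r\perp V_\epsilon(\theta).\tag{1}$$
Call $\theta$ *tight* if $V_\epsilon(\theta)$ is finite-dimensional for some $\epsilon>0$, and *loose* otherwise.

**Lemma 4.3.** *If $V=V_\epsilon(\theta)$ is finite-dimensional, then $\operatorname{codim}\mathcal F_\epsilon(\theta)\ge N_0$.*

*Proof.* At any point of $\mathcal F_\epsilon(\theta)$, the space $V$ contains $\delta_{k+1,p}$ and $\delta_{k+1,p}f_{kj}$, and some $\delta_{k+1,p}$ is nonzero. So the output $f_{kj}$ of every hidden unit lies in $Q(V)$.

We count layer by layer, using (D2). By Lemma 4.2(1), $W_1$ takes finitely many values, which gives codimension $dn_1$. Next let $2\le k<L$ and fix the layers below $k$. The map $f_{k-1}$ is nonconstant. By Lemma 4.2(2), the parameters of each unit in layer $k$ lie in a definable null set, which gives codimension at least $n_k$. Finally, fix all hidden layers. Since $f_{L-1}$ is nonconstant, the equation $h_{\theta'}=h_\theta$ imposes at least two independent linear conditions on $(W_L,b_L)$. ∎

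Constant networks need a separate argument.

**Lemma 4.4.** *For almost every data set, $h_\theta$ is nonconstant at every $\theta\in M_+$.*

*Proof.* Let $Z=\{\theta:h_\theta\equiv0\}$. We claim that the points at which $T_\theta$ contains a nonconstant function are dense in $Z$.

Suppose instead that $T_\theta$ consists of constants on a nonempty relatively open set $O\subset Z$. We show by downward induction on $k$ that some point of $O$ has a nonzero $\delta_{kj}$. This is clear for $k=L$. If it holds for $k$, then $\delta_{kj}$ and $\delta_{kj}f_{k-1}$ are constant, so $f_{k-1}$ is constant. For $k\ge2$, it follows that $g_{k-1}$ is constant. We may then perturb $b_{k-1}$ and $W_k$, and adjust $b_k$ to keep $g_k$ unchanged. This stays in $O$, and by Lemma 2.1(1) it can make $\delta_{k-1,1}$ nonzero. At $k=1$ we find that $f_0(x)=x$ is constant, which is absurd.

Choose a countable dense subset of such points in $Z$, and a nonconstant $v\in T_\theta$ for each. Suppose that a point of $M_+$ computes the constant $c$. Then all nearby points computing $c$ are critical. Shifting the output bias does not change $T_\theta$. So, for one of the chosen functions $v$,
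$$\sum_il'(c-y_i)=0,\qquad\sum_il'(c-y_i)\,v(x_i)=0 .$$
For fixed $y$, the first sum is analytic and definable in $c$, and positive for large $c$. It therefore has finitely many zeros. For each zero with $r\ne0$, the second equation is a nontrivial analytic condition on $X$. A countable union and Fubini's theorem finish the proof. ∎

**Proof of Theorem 3.5.** For each $X$, Sard's theorem shows that almost every $y$ is a regular value of $\theta\mapsto(h_\theta(x_i))_i$. This gives the statement about $M_0$, as in Cooper (2018).

For nonconstant $h_\theta$, let $\mathcal D(\theta)$ be the set of data with distinct inputs for which $\theta\in M_+$. This is a definable family. Let $\Theta_c$ be the definable set of those $\theta$ with $\operatorname{codim}\mathcal D(\theta)=c$. By (D2), the triples $(\theta,X,y)$ with $\theta\in\Theta_c$ and $(X,y)\in\mathcal D(\theta)$ have dimension
$$\dim\Theta_c+D-c.\tag{2}$$
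For $c\ge N+1$, this is at most $P+D-(N+1)$.

Suppose that $\theta$ is loose. For each integer $n\ge1$, choose an admissible subspace of $V_{1/n}(\theta)$ of dimension at least $N+1$. By (1) and Lemma 4.1, $\mathcal D(\theta)$ is covered by countably many sets of codimension at least $N+1$. Thus
$$\operatorname{codim}\mathcal D(\theta)\ge N+1\quad\text{for loose }\theta.\tag{3}$$

Now let $c\le N$. Every point of $\Theta_c$ is tight by (3), and has $\dim T_\theta\le c$ by Lemma 4.1. Let $S\subset\Theta_c$ be a $C^1$ manifold of top dimension. Choose $\theta\in S$ at which the derivative of $\theta'\mapsto h_{\theta'}$ along $S$ has maximal rank $\rho\le c$. Choose $\rho$ inputs such that evaluation of $h_{\theta'}$ at them is a submersion $S\to\mathbb R^\rho$ near $\theta$.

By maximality of $\rho$, the derivatives of these two maps have the same kernel near $\theta$. So the level set of the submersion through $\theta$ lies locally in $\mathcal F_\epsilon(\theta)$. Lemma 4.3 gives $\dim\Theta_c-\rho\le P-N_0$. Hence (2) is at most $P+D-N_0$.

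The set of all triples therefore has dimension at most $P+D-\min\{N+1,N_0\}$. Apply (D2) to the projection onto the data, and use Lemma 4.4. ∎

## 5 The Exact Condition on the Number of Hidden Units

For sigmoid and tanh we can identify all local minima that compete with $M_0$ in dimension. The resulting threshold exceeds $N_0$ by the number of hidden biases:
$$N_*=(d+1)n_1+2(n_2+\dots+n_{L-1})+2 .$$

**Theorem 5.1.** *Let $\sigma$ be sigmoid or tanh, and let Assumptions 3.2 hold. For almost every data set, $M_+$ is contained in the union of*

1. *a set of codimension at least $N+1$, and*
2. *finitely many affine subspaces of codimension at least $N_*$, each of which represents a single network function.*

*In particular, Theorem 3.5 holds with $N_*$ in place of $N_0$.*

**Theorem 5.2.** *Let $\sigma$ be sigmoid or tanh, let $l(a)=a^2$, and let every hidden layer have at least three units. If $N\ge N_*$, there is a nonempty open set of data on which the suboptimal local minima have codimension at most $N_*$. For almost every data set in it, the global minima have codimension at least $\min\{N,N_*+1\}$.*

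So the property in Definition 3.4 fails on these data at $N=N_*$, and for $N>N_*$ almost all local minima are suboptimal.

This can happen while zero loss is attainable. Two hidden layers fit every $y$, for almost every $X$, once $n_2\ge2\lceil N/(n_1-1)\rceil$ (Madden, 2024). Take $N=50{,}000$ and $d=10$. The hidden widths $(10000,11)$ and $(11,10000)$ then both fit almost every data set. Corollary 3.6 applies to the first network. Theorem 5.2 applies to the second, which has $N_*=20{,}123$.

The sigmoid equals $(1+\tanh(t/2))/2$, so the two kinds of network differ by an invertible linear change of parameters. From now on $\sigma=\tanh$.

We need an independence lemma. Arguments with poles of deep tanh networks go back to Fefferman (1994), see also Vlačić and Bölcskei (2021). We give an algebraic version in the style of Rosenlicht (1972).

Let $E_1$ be the real affine functions on $\mathbb R^d$, and let $E_{k+1}$ be the real span of $1$ and all $\tanh g$ with $g\in E_k$. Inside the fraction field of complex-valued real analytic functions, put
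$$K_0=\mathbb C(x),\qquad K_k=K_{k-1}(e^g:g\in E_k).$$
Then $E_k\subset K_{k-1}$, and each $K_k$ is closed under partial derivatives.

**Lemma 5.3.** *Let $g_1,\dots,g_p\in E_k$ be nonconstant, with $g_i\ne\pm g_j$ for $i\neq j$. Then $1$ and all positive powers of the functions $\tanh g_j$ are linearly independent over $K_{k-1}$. In particular, so are $1$ and the functions $\sigma(g_j),\sigma'(g_j),\sigma''(g_j)$.*

*Proof.* Let $(A_k)$ be the statement that $e^g\notin K_{k-1}$ for all nonconstant $g\in E_k$. Clearly $(A_1)$ holds. We show that $(A_k)$ implies both the lemma for $k$ and $(A_{k+1})$.

First, exponentials of elements of $E_k$ that are distinct modulo constants are linearly independent over $K_{k-1}$. Otherwise take a shortest relation and divide by its first term. Every partial derivative gives a shorter relation, so every term is constant. This contradicts $(A_k)$.

Take any finite subset of $E_k$ containing the $g_j$. Modulo constants it generates a free abelian group. Choose a basis $\phi_1,\dots,\phi_s$ such that $g_1$ is a multiple of $\phi_1$. By the previous paragraph, the $u_a=e^{2\phi_a}$ are algebraically independent over $K_{k-1}$. Regard each $\tanh g_j$ as a rational function of $u_1$ over $K'=K_{k-1}(u_2,\dots,u_s)$.

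If $g_j$ is not a multiple of $\phi_1$, then $\tanh g_j$ has no pole at any $u_1\in\mathbb C\setminus\{0\}$. After sign changes, the others have the form
$$\tanh g_j=1-\frac2{1+c_ju_1^{m_j}},\qquad c_j>0,\ m_j\ge1 .$$
Relabel them so that $m_1$ is largest, and put $\zeta=c_1^{-1/m_1}e^{i\pi/m_1}$. Then $c_j\zeta^{m_j}=-1$ only if $m_j=m_1$ and $c_j=c_1$, that is, only for $j=1$. So $\tanh g_1$ has a simple pole at $\zeta$, and all other $\tanh g_j$ are regular there. Its powers cannot occur in a linear relation, and induction on $p$ proves the lemma for $k$.

For $(A_{k+1})$, write a nonconstant $g\in E_{k+1}$ as $c+\sum_ja_j\tanh g_j$, with the $g_j$ as in the lemma and all $a_j\ne0$. Suppose that $U=e^g\in K_k$. Enlarge the finite set above so that $U\in K'(u_1)$, and choose a partial derivative $\partial$ with $\partial\phi_1\ne0$. It preserves $K'$, and $\partial u_1=2(\partial\phi_1)u_1$ does not vanish at $\zeta$. Since $g$ has a simple pole at $\zeta$, its derivative $\partial g$ has a double pole. But $\partial g=\partial U/U$ has at most a simple pole, a contradiction. ∎

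Call two nonconstant units of one layer *twins* if their pre-activations agree up to sign. A network is *irreducible* if it has no constant hidden unit, no twins, and no hidden unit whose outgoing weights all vanish.

The first assertion of the next lemma is due to Fukumizu (1996) for one hidden layer. See Grohs and Trödler (2026) for full rank results in deep networks. We also need the second assertion.

**Lemma 5.4.** *If $\theta$ is irreducible, then $\dim T_\theta=P$. Moreover, $\delta_{k+1,p}f_{k-1,q}\notin T_\theta$ for all $k\in[L-1]$ and all $p,q$.*

*Proof.* A linear relation among the $P$ partial derivatives and this extra function reads $\sum_{t,j}\delta_{tj}\xi_{tj}=0$. Here $\xi_{tj}$ is an affine function of $f_{t-1}$, except that $\xi_{k+1,p}$ has an additional term $\lambda f_{k-1,q}$. Define
$$\gamma_{1j}=\xi_{1j},\qquad\gamma_{t+1,j'}=\xi_{t+1,j'}+\sum_j(W_{t+1})_{jj'}\,\sigma'(g_{tj})\,\gamma_{tj}.$$
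Then $\gamma_{tj}\in K_{t-1}$, and by Lemma 2.1(1) the relation says that $\gamma_L=0$.

Suppose that $\gamma_{t+1,j'}=0$ for all $j'$. These are linear relations over $K_{t-1}$ among $1$, $\sigma(g_{tj})$ and $\sigma'(g_{tj})$. By Lemma 5.3 their coefficients vanish. So all coefficients of $\xi_{t+1,j'}$ are zero. This includes $\lambda$ when $t=k$, because $f_{k-1,q}\in K_{k-1}$ is nonconstant. We also get $(W_{t+1})_{jj'}\gamma_{tj}=0$ for all $j'$, and hence $\gamma_{tj}=0$. Downward induction ends with $\xi_{1j}=0$. ∎

**Proof of Theorem 5.1.** By Lemma 4.4 we may assume that $h_\theta$ is nonconstant. Group the nonconstant units of layer $k$ into $m_k\ge1$ classes of twins. The input coordinates and the output count as singleton classes. In each class $C$ choose a representative, with pre-activation $g_C$ and output $f_C$. For $j\in C$, write $g_{kj}=\chi_jg_C$ with $\chi_j=\pm1$. Every unit $p$ of the next layer satisfies
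$$g_{k+1,p}=\beta_p+\sum_C\omega_{Cp}f_C,\qquad\omega_{Cp}=\sum_{j\in C}\chi_j(W_{k+1})_{jp},\tag{4}$$
where $\beta_p$ collects the bias and the contributions of constant units. By Lemma 5.3, the function $g_{k+1,p}$ determines these coefficients. So twins have the same coefficients up to sign, and constant units have $\omega_{Cp}=0$.

Keeping one unit per class, with the coefficients (4), gives a reduced network $\bar\theta$ with $\bar P$ parameters and the same function. Every perturbation of $\bar\theta$ lifts to $\theta$: for each unit $p$ of a class, add $\chi_p$ times the perturbation to its bias and to its weights from the representatives. Hence, if $\theta$ is a local minimum, so is $\bar\theta$, and $r\perp T_{\bar\theta}$.

*Case 1: some hidden class $C$ has $\omega_{Cp}=0$ for all $p$.* Adding $\chi_js$ to the bias of each $j\in C$ leaves the next layer unchanged. So $V_\epsilon(\theta)$ contains $\delta_{k+1,p}\tanh(g_C+s)$ for all small $s$, with a fixed nonzero $\delta_{k+1,p}$. These functions are independent by Lemma 5.3. Thus $\theta$ is loose, and $\operatorname{codim}\mathcal D(\theta)\ge N+1$ by (3).

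In the remaining cases $\bar\theta$ is irreducible, so $\dim T_{\bar\theta}=\bar P$.

*Case 2: $\bar P>N$.* Lemma 4.1 again gives $\operatorname{codim}\mathcal D(\theta)\ge N+1$. By (2) and (D2), Cases 1 and 2 contribute a set of codimension at least $N+1$ for almost every data set.

*Case 3: $\bar P\le N$ and some hidden unit $j$, in layer $k$, is constant.* Choose a class $C$ in layer $k+1$ and a class $C'$ in layer $k-1$. For $p\in C$, add $\chi_ps$ to $(W_{k+1})_{jp}$ and compensate in the bias of $p$. This leaves $g_{k+1}$ unchanged, so the new point is critical for small $s$.

The derivative of the output with respect to the weight from the representative of $C'$ to $j$ changes by
$$s\,\sigma'(g_{kj})\,f_{C'}\sum_{p\in C}\chi_p\delta_{k+1,p}=s\,\sigma'(g_{kj})\,f_{C'}\,\bar\delta_C .$$
Here $\bar\delta_C$ is the bias derivative of $C$ in $\bar\theta$, and $\sigma'(g_{kj})$ is a nonzero constant. Hence $r\perp T_{\bar\theta}+\mathbb R\,\bar\delta_Cf_{C'}$. This space depends only on $\bar\theta$, $C$ and $C'$, and it has dimension $\bar P+1\le N+1$ by Lemma 5.4.

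By Lemma 4.1, the corresponding triples $(\bar\theta,X,y)$ have dimension at most $\bar P+D-(\bar P+1)<D$. There are finitely many reduced architectures, so this case does not occur for almost every data set.

*Case 4: $\bar P\le N$ and no hidden unit is constant.* By Lemma 4.1, the triples $(\bar\theta,X,y)$ have dimension at most $D$. For almost every data set, only finitely many $\bar\theta$ therefore occur. Fix one, together with one of the finitely many patterns of classes and signs. Prescribing the coefficients in (4) imposes $m_{k-1}+1$ independent linear equations on each unit of layer $k$. They define an affine subspace that represents $h_{\bar\theta}$ and has codimension
$$\sum_{k=1}^Ln_k(m_{k-1}+1)\ \ge\ N_* .\tag{5}$$
This completes the proof. ∎

Equality holds in (5) exactly when $\bar\theta$ is a *chain*, with one unit in each hidden layer. To prove Theorem 5.2, we duplicate the units of a chain. The construction follows the splitting idea of Fukumizu and Amari (2000), which Petzka and Sminchisescu (2021) extended to deep networks.

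**Proof of Theorem 5.2.** A chain has parameters $a=(a_1,\dots,a_L)$. Writing $\tilde u=(u,1)$, it computes
$$u_0=x,\qquad z_k=a_k^T\tilde u_{k-1},\qquad u_k=\sigma(z_k),$$
and outputs $z_L$. For $k\in[L-1]$, put $\mu_k=\partial z_L/\partial u_k$ and
$$S_k=\sum_ir_i\big(\mu_k\,\sigma''(z_k)\,\tilde u_{k-1}\tilde u_{k-1}^T\big)(x_i).$$

*Step 1. On an open set of data, some irreducible chain is a critical point with positive definite Hessian and all $S_k$ positive definite.*

Take the chain $z_1=x^{(1)}$ and $z_k=u_{k-1}$ for $k\ge2$. On the axis $x=te_1$, identify $u_0$ with $t$ and consider the $5L-3$ functions
$$1,\quad u_{L-1},\quad\mu_k\sigma'(z_k)u_{k-1}^j\ \ (j=0,1),\quad\mu_k\sigma''(z_k)u_{k-1}^j\ \ (j=0,1,2),\tag{6}$$
where $k\in[L-1]$. A linear combination of them equals $A_L+\gamma_{L-1}$, where
$$\gamma_0=0,\qquad\gamma_k=\sigma'(z_k)(A_k+\gamma_{k-1})+\sigma''(z_k)B_k .$$
Here $A_k$ and $B_k$ are polynomials in $u_{k-1}$ of degree at most one and two. By Lemma 5.3, the equation $A_{k+1}+\gamma_k=0$ implies $A_{k+1}=B_k=0$ and $A_k+\gamma_{k-1}=0$. So the functions (6) are independent.

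The widths are at least three, so $N-2(d-1)\ge d+6L-5\ge5L-3$. Choose $N-2(d-1)$ distinct points on the axis at which the functions (6) remain independent. Add the points $e_1\pm e_j$ for $2\le j\le d$, and give them $r_i=-1$.

We can now choose the $r_i$ on the axis to prescribe the sum $\sum_ir_iv(x_i^{(1)})$ over all $N$ points, for every $v$ in (6). Make these sums zero for the tangent functions. Choose the others so that $S_k=I$ for $k\ge2$, and so that the block of $S_1$ indexed by $(x^{(1)},1)$ is $I$.

By symmetry, the remaining tangent functions $\mu_1\sigma'(z_1)x^{(j)}$, $j\geq 2$, also sum to zero, and the mixed block of $S_1$ vanishes. The remaining block of $S_1$ is $-2\mu_1(e_1)\sigma''(1)I$, which is positive definite. The Jacobian $J$ of the chain on these inputs is injective: the points on the axis determine the coefficients of the tangent functions in (6), and the other points determine the rest.

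Set $y_i=z_L(x_i)-\epsilon r_i/2$, so that the residual is $\epsilon r\neq0$. The chain is critical, and its Hessian $2J^TJ+O(\epsilon)$ is positive definite for small $\epsilon>0$. By the implicit function theorem, all these properties persist for nearby data.

*Step 2. Such a chain $a$ gives a set of local minima of codimension $N_*$.*

We change coordinates in the full network. Let $\alpha_{1p}\in\mathbb R^{d+1}$ be the incoming parameters of unit $p$ in layer 1. For $k\ge2$, put
$$\alpha_{kp}=\Big(\sum_j(W_k)_{jp},\ (b_k)_p\Big),\qquad\lambda_{kjp}=\frac{(W_k)_{jp}}{\sum_{j'}(W_k)_{j'p}} .$$
There are $N_*$ coordinates $\alpha$, and the shares $\lambda_{kjp}$ sum to one over $j$. These coordinates are valid near $\alpha_{kp}=a_k$, since the weights of the chain in layers $k\ge2$ are nonzero.

If $\alpha_{kp}=a_k$ for all $k$ and $p$, then every unit computes the same function as in the chain, whatever $\lambda$ is. The derivative of the output in $\alpha_{kp}$ is then a constant multiple of the derivative of the chain in $a_k$. So on this set $\Phi$ is constant and $\nabla_\alpha\Phi=0$.

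Now take uniform shares, so that each unit sees the mean output of the previous layer. Write $\alpha_{kp}=a_k'+\eta_{kp}$ with $\sum_p\eta_{kp}=0$. If the input to layer $k$ is $u$, its mean output is
$$\sigma(a_k'^T\tilde u)+\frac1{2n_k}\sigma''(a_k'^T\tilde u)\sum_p(\eta_{kp}^T\tilde u)^2+O(\|\eta\|^3).$$
Consequently
$$\Phi=\Phi_{\rm chain}(a')+\sum_{k=1}^{L-1}\frac1{2n_k}\sum_p\eta_{kp}^TS_k(a')\,\eta_{kp}+O(\|\eta\|^3).$$
The Hessian in $\alpha$ is therefore positive definite at $a'=a$, $\eta=0$. By continuity, $\Phi$ is convex in $\alpha$ on a product neighborhood of this point. Hence all points with $\alpha_{kp}=a_k$ and nearly uniform shares are local minima. They form a set of codimension $N_*$.

*Step 3. No global minimum with positive loss computes the function of an irreducible chain.*

Suppose that one does. Realize the chain with the first unit of each layer, and set all other weights to zero. Give the second unit of layer 1 arbitrary incoming parameters $(w,b)$. All these points are global minima. Differentiating in $(W_2)_{21}$ gives
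$$\sum_ir_i\,\delta_{21}(x_i)\,\sigma(w^Tx_i+b)=0\qquad\text{for all }w,b .$$
For distinct inputs, the vectors $(\sigma(w^Tx_i+b))_i$ span $\mathbb R^N$ (Nguyen and Hein, 2017, Lemma 4.3). Since $\delta_{21}$ has no zeros, we get $r=0$, a contradiction.

So the local minima of Step 2 are suboptimal. Moreover, for almost every data set, each global minimum lies in $M_0$, in the first set of Theorem 5.1, or in a subspace for which (5) is strict. The global minima thus have codimension at least $\min\{N,N_*+1\}$. ∎

## 6 Discussion

Whether almost all local minima are global is decided by the first weight matrix and the number of units. The other weight matrices help the network fit the data. They do not raise the threshold beyond their number of units, because duplicating the units of a chain leaves most of their entries free. For sigmoid and tanh, duplication is the only obstruction. By Theorem 5.1, on generic data that the network can fit, almost all local minima are global at every width once finitely many network functions are set aside.

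The results have three limitations. They concern one output. They hold for almost every data set, so discrete labels are covered only after an arbitrarily small random perturbation. Finally, they compare the sizes of sets of minima and do not bound their basins of attraction. The natural next question is the threshold for $m$ outputs, where the global minima have codimension $Nm$ and Lemma 4.1 would have to produce $m$ conditions per sample.
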